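# Geometric Growth of the Density Along Mean Shift Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean shift procedure with a uniform spherical window is known to stop on finite data, but the available bounds on the number of steps depend on the size of the data or on its coordinates. A local bound is proven here. If no window contains more than $m$ distinct points, the Epanechnikov density estimate at least doubles every $\tau$ steps until the procedure stops, where $\tau=O(m^{2d})$ in fixed dimension $d$, and $\tau=2^{O(m)}$ uniformly in $d$. The data may be infinite and may carry arbitrary positive weights. A lower bound of order $m^{d+1}$ shows that the doubling time has the correct order on the line, and its logarithm has the correct order in all dimensions. On a fixed integer lattice, with a fixed window radius larger than one, the worst case for $n$ points with repetitions is $\Theta(\log n)$ steps. For an image with a fixed number $r$ of real valued channels and spatial resolution $\sigma_s$, filtering takes $O(\sigma_s^{2r+9})$ steps per pixel, whatever the size of the image. The coefficient of $r$ cannot be lowered.

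## 1 Introduction

A low level vision module which runs until convergence is useful only if convergence comes in a predictable time. When every step inspects a small neighborhood, one expects this time to be controlled by the size of the neighborhood. For a window which is free to travel through the data, this expectation needs a proof.

The mean shift procedure is due to Fukunaga and Hostetler [6] and was developed further by Cheng [3]. Comaniciu and Meer [4, Theorem 1] proved that, for finite data and the uniform kernel, the Epanechnikov density estimates along the path increase and converge. It was later established that the path itself stops [5, 9, 11]. These arguments rest on the finiteness of the whole data set.

In this paper we strengthen the monotonicity in [4] to *geometric growth*. The only assumption is a bound $m$ on the number of distinct points in a window. The rate does not depend on the number of points, their weights, or their spacing, and it can be bounded without reference to the dimension. Since a bounded density can double only finitely often, explicit bounds on the number of steps follow.

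Section 2 fixes the notation. The growth theorem is proven in Section 3, where it is applied to lattices and infinite data and compared with earlier results. Section 4 constructs slow paths which limit its possible improvement. Image filtering is analyzed in Section 5.

## 2 Mean Shift on Weighted Data

Let $\{\mathbf x_i\}$ be a finite or countable set of distinct points of $R^d$, called *sites*, with weights $w_i>0$. A repeated data point is a site whose weight is its multiplicity. We take the window radius $h$ as the unit of length. The *window* $S(\mathbf y)$ is the open unit ball centered on $\mathbf y$, and its *content* is the set of sites in it, always assumed finite. Define

$$F(\mathbf y)=\sum_{\mathbf x_i\in S(\mathbf y)}w_i\left(1-\|\mathbf y-\mathbf x_i\|^2\right),\qquad W(\mathbf y)=\sum_{\mathbf x_i\in S(\mathbf y)}w_i. \tag{1}$$

For finite data, $F$ is the Epanechnikov density estimate up to a constant factor. Starting from a point $\mathbf y_1$ whose window is not empty, the *mean shift procedure* computes

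$$\mathbf y_{k+1}=\frac1{W(\mathbf y_k)}\sum_{\mathbf x_i\in S(\mathbf y_k)}w_i\mathbf x_i. \tag{2}$$

Write $F_k=F(\mathbf y_k)$ and $W_k=W(\mathbf y_k)$. Since the kernel is nonnegative and $\mathbf y_{k+1}$ is a weighted mean,

$$F_{k+1}\ge\sum_{\mathbf x_i\in S(\mathbf y_k)}w_i\left(1-\|\mathbf y_{k+1}-\mathbf x_i\|^2\right)=F_k+W_k\|\mathbf y_{k+1}-\mathbf y_k\|^2. \tag{3}$$

This is inequality (13) of [4], with weights. In particular, the window never becomes empty.

Let $T\le\infty$ be the number of indices $k$ with $\mathbf y_{k+1}\ne\mathbf y_k$. The procedure *stops* if $T<\infty$. By (3), the density increases strictly during the first $T$ steps. Since a content determines the next location, the windows $S(\mathbf y_k)$ with $k\le T$ have distinct contents.

## 3 Convergence

Inequality (3) gives no rate by itself, since a step can be arbitrarily short. We show that a long run of steps cannot all be short. For a positive integer $m$ put

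$$q=\min(d,11m),\qquad \rho=\frac1{9q},\qquad B=2\sum_{j=0}^{q}\binom{11m}{j},\qquad \tau=(9qB)^2. \tag{4}$$

From $B\le2(11em/q)^q$ and $B\le 2^{11m+1}$ we have

$$\tau\le324\,q^2\left(\frac{30m}{q}\right)^{2q},\qquad \tau\le(198m)^2\,2^{22m}. \tag{5}$$

**Theorem 1** *Assume that every window contains at most $m$ sites, and let $w_*=\inf_i w_i\ge0$. Along every mean shift path,*

$$F_{k+\tau}\ \ge\ F_k+\max(F_k,w_*)\ \ge\ 2F_k\qquad\text{whenever } k+\tau\le T. \tag{6}$$

*Hence, if the density sequence is bounded, the procedure stops and*

$$T\le\tau\left(1+\log_2\frac{\sup_kF_k}{F_1}\right). \tag{7}$$

*If all weights are at least $1$ and no window has weight above $W_{\max}$, then*

$$T\le\tau\,(2+\log_2W_{\max}). \tag{8}$$

For unit weights, (8) gives $T\le\tau(2+\log_2m)$. By (5), the number of steps is then bounded by a function of $m$ alone.

**Proof** Fix $k$ with $k+B\le T$ and place the origin at $\mathbf y_k$.

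*A slightly enlarged window contains few sites.* We claim that fewer than $11m$ sites have norm at most $1+\rho$. Suppose that $11m$ such sites exist. They lie in a subspace of dimension $q$. In an orthonormal basis of this subspace, let $\boldsymbol\xi$ have independent, uniformly random coordinates $\pm1$. Put $\mathbf c=\boldsymbol\xi/(2q)$, so that $\|\mathbf c\|^2=1/(4q)$.

Write one of the sites as $t\mathbf u$, where $\mathbf u$ is a unit vector of the subspace and $0\le t\le1+\rho$. The variable $X=\mathbf u^T\boldsymbol\xi$ is symmetric, with $EX^2=1$ and $EX^4\le3$. The Paley–Zygmund inequality gives

$$P(X^2\ge1/4)\ge\frac{(3/4)^2}{EX^4}\ge\frac3{16}.$$

Thus $X\ge1/2$ with probability at least $3/32$. In that event

$$\|t\mathbf u-\mathbf c\|^2\le t^2-\frac t{2q}+\frac1{4q}.$$

The right side is convex in $t$ and is less than $1$ at $t=0$. At $t=1+\rho$ it is at most $1+\frac{19}{81q}-\frac1{4q}<1$. The site therefore falls in $S(\mathbf c)$. The expected number of sites in $S(\mathbf c)$ is then at least $33m/32>m$, a contradiction.

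*Nearby windows have few contents.* Consider the windows centered within $\rho$ of the origin. By the claim, together they involve $N<11m$ sites. Choose one center for each content which occurs. After a sufficiently small decrease of the radius, these finitely many windows keep their contents and have no site on their boundaries. Their centers then lie in different regions of the arrangement of $N$ spheres of the decreased radius around the sites.

We recall the classical count of these regions. After stereographic projection, let $g_d(N)$ be the largest number of regions into which $N$ hyperplanes cut a $d$-dimensional sphere. The last section is cut into at most $g_{d-1}(N-1)$ pieces, each of which adds at most one region. Hence $g_d(N)\le g_d(N-1)+g_{d-1}(N-1)$. Together with $g_0(N)\le2$ and $g_d(0)\le2$, this gives

$$g_d(N)\le2\sum_{j=0}^d\binom Nj. \tag{9}$$

The windows under consideration therefore have at most $B$ different contents.

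*The density grows.* The $B+1$ windows centered on $\mathbf y_k,\ldots,\mathbf y_{k+B}$ have distinct contents. Thus there is a first index $l>k$ with $\|\mathbf y_l-\mathbf y_k\|>\rho$, and $l\le k+B$. By the Cauchy–Schwarz inequality,

$$\sum_{j=k}^{l-1}\|\mathbf y_{j+1}-\mathbf y_j\|^2\ge\frac{\rho^2}{B}.$$

For $j\ge k$ we have $W_j\ge F_j\ge F_k$ and $W_j\ge w_*$. Summing (3) yields

$$F_{k+B}\ge F_l\ge F_k+\frac{\rho^2}{B}\max(F_k,w_*). \tag{10}$$

A run of $\tau$ steps consists of $B/\rho^2=81q^2B$ runs of $B$ steps. Applying (10) to each of them proves (6).

If $1+j\tau\le T$, then (6) gives $F_{1+j\tau}\ge2^jF_1$. A bounded density sequence therefore forces $T<\infty$, and the choice $j=\lfloor(T-1)/\tau\rfloor$ gives (7), the case $T=0$ being trivial. If $w_*\ge1$ and $j\ge1$, then (6) also gives $2^{j-1}\le F_{1+j\tau}\le W_{\max}$, which proves (8). ∎

Note that the proof of (10) used the bound $m$ only for windows centered within $1/2$ of $\mathbf y_k$.

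### 3.1 Lattices

Histograms, and the weight images used in tracking [2], are weighted subsets of a lattice. In this subsection, lengths are measured in lattice units.

**Corollary 1** *Fix $d$ and a window radius $h>1$. The largest number of steps over all data sets of $n$ points of $Z^d$, with repetitions allowed, is $\Theta(\log n)$.*

**Proof** A window contains at most $(2h+1)^d$ sites, so the upper bound is (8) with $W_{\max}=n$.

For the lower bound, choose an integer $\Lambda\ge2$ with $\sum_{i\ge1}i\Lambda^{-i}<h-1$. Give the points $j=0,\ldots,J$ of a coordinate axis the multiplicities $\Lambda^j$, and start at $0$. If the last site of a window is $j<J$, the next center lies in $(j-h+1,j]$. The next window contains $j+1$ and no site at or beyond $j+h$. Hence $T\ge\lfloor J/h\rfloor$. At most $2\Lambda^J$ points are used, and any remaining points can be placed far away. ∎

### 3.2 Infinite Data

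On infinite data the window could travel forever. Theorem 1 shows that this requires rapid growth of the data.

**Corollary 2** *The procedure stops from every starting point under either of the following assumptions.*

*(a) The number of sites in a window is bounded, and $w_i\le\exp(o(\|\mathbf x_i\|))$ as $\|\mathbf x_i\|\to\infty$.*

*(b) The weights are $1$, and $W(\mathbf y)=o(\|\mathbf y\|^{1/d})$ as $\|\mathbf y\|\to\infty$.*

*Assumption (b) holds almost surely for a homogeneous Poisson process. For $d=1$, the $o$ in (b) cannot be replaced by $O$.*

**Proof** Suppose $T=\infty$. Every step is shorter than $1$, so (a) gives $F_k\le e^{o(k)}$, contradicting (6).

Under (b), take $\rho=1/(9d)$ and $k_1=1$. Let $m_j$ be the larger of $d$ and the largest number of sites in a window centered within $1/2$ of $\mathbf y_{k_j}$. Let $B_j$ be the corresponding value in (4), and let $k_{j+1}$ be the index $l$ of (10) for $k=k_j$. Since $\|\mathbf y_{k_j}\|\le\|\mathbf y_1\|+2j$, we have $m_j=o(j^{1/d})$ and $B_j=o(j)$. Thus

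$$F_{k_J}\ge F_1\prod_{j<J}\left(1+\frac{\rho^2}{B_j}\right)$$

grows faster than every power of $J$. This contradicts $F_{k_J}\le m_J$.

For a Poisson process, the probability that a unit cube at distance $t$ from the origin contains more than $\log t$ points decays faster than every power of $t$. The Borel–Cantelli lemma, applied to the cubes of the integer grid, gives $W(\mathbf y)=O(\log\|\mathbf y\|)$ almost surely.

Finally, take $x_i=\sqrt i/2$ for $i\ge1$, so that $W(y)=O(|y|)$. Fix $y\ge1$. For $s\ge0$, let $\psi(s)=\sqrt s/2-y$ when this number lies in $(-1,1)$, and let $\psi(s)=0$ otherwise. The total variation of $\psi$ is at most $4$, so

$$\sum_{i\ge1}\psi(i)\ge\int_0^\infty\psi(s)\,ds-4=\int_{-1}^18t(y+t)\,dt-4=\frac43.$$

Every window centered on $y\ge1$ thus moves to the right, and the procedure never stops. ∎

### 3.3 Comparison to Earlier Convergence Results

Every finite data set satisfies the assumption of Theorem 1 for some $m$, so the theorem of [4] is a special case. Finite termination was pointed out in [5]. Huang, Fu and Sidiropoulos [9] gave a complete proof, together with a correction at the window boundary which ensures that the last point is a local maximum. Their bound divides the total gain by the least squared distance between two window means, a quantity which can be arbitrarily small. Razakarivony and Barrau [11] extended finite termination to general distances by counting subsets of the data. The convergence rates of Yamasaki and Tanaka [13] are asymptotic, and assume a Lipschitz gradient and a Łojasiewicz inequality for the density estimate.

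Applying (9) to the whole data set gives $T=O(n^d)$ for $n$ points. This way of counting is familiar from the analysis of $k$-means [10], as is the use of a lower bound on the progress of a potential [8]. The proof above makes the count local, in a neighborhood small enough to have $O(m)$ sites in every dimension, and converts it into a relative gain in density. We know of no earlier bound for general data which depends only on the population of a window. Like [4], we study the uncorrected procedure, whose last point is a fixed point but need not be a local maximum.

## 4 Slow Convergence

Let $\tau^*(m,d)$ be the least $t$ such that $F_{k+t}\ge2F_k$ whenever $k+t\le T$, for all paths on all weighted data in $R^d$ with at most $m$ sites per window. Theorem 1 gives $\tau^*\le\tau$.

**Theorem 2** *For $m\ge\max(108,18d)$,*

$$\tau^*(m,d)>\left\lfloor\frac m{108}\right\rfloor\left\lfloor\frac m{18d}\right\rfloor^d. \tag{11}$$

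*Consequently $\tau^*(m,1)=\Theta(m^2)$. For all $m\ge108$ and $d\ge1$, with absolute constants,*

$$\log\tau^*(m,d)=\Theta\left(\nu\log\frac{2m}{\nu}\right),\qquad\nu=\min(d,m). \tag{12}$$

In fixed dimension, a region the size of a window supports only $O(m^d)$ steps, so the path must also travel far. We build a counter which delays the window, and a ramp which carries it from one counter to the next with little gain in density. The proof is completed in Section 4.3.

### 4.1 A Counter

Given vectors $\mathbf a_i$ and thresholds $\theta_i$, put

$$A(\mathbf u)=\{i:\mathbf a_i^T\mathbf u>\theta_i\},\qquad\Phi(\mathbf u)=\sum_{i\in A(\mathbf u)}\mathbf a_i.$$

Long transients of threshold networks are classical [7]. The device of restarting a smaller instance comes from the lower bounds for $k$-means [1, 12]. We need the following version, whose property (iv) is used in Section 5.

**Lemma 1** *Let $b,D\ge1$ be integers, let $\eta>0$, and let $\mathbf e$ be the last coordinate vector of $R^D$. There are $3bD$ nonzero vectors $\mathbf a_i\in R^D$, real numbers $\theta_i,\zeta_i$, and $L\ge b^D$, such that the sequence $\mathbf u_0=\mathbf 0$, $\mathbf u_{k+1}=\Phi(\mathbf u_k)$ has the following properties.*

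*(i) $\mathbf a_i^T\mathbf u_k\ne\theta_i$ for all $i$ and all $k\le L$.*

*(ii) There is $t$ with $\mathbf e^T\mathbf u_k<t<\mathbf e^T\mathbf u_L$ for all $k<L$.*

*(iii) Each $\mathbf a_i/\|\mathbf a_i\|$ is either orthogonal to $\mathbf e$ or within $\eta$ of $\mathbf e$.*

*(iv) $\|\mathbf u_{k+1}\|^2=\sum_{i\in A(\mathbf u_k)}\zeta_i$ for all $k<L$.*

By (ii), the points $\mathbf u_0,\ldots,\mathbf u_L$ are distinct, since a repetition would make $\mathbf u_L$ occur earlier.

**Proof** For $D=1$, take $a_i=1$, $\theta_i=i-3/2$ and $\zeta_i=2i-1$ for $i=1,\ldots,3b$. Then $u_k=k$ up to $L=3b$.

Assume a system in $R^D$ is given. Choose $\mathbf v$ near $\mathbf e$ such that (ii) still holds with $\mathbf v$ in place of $\mathbf e$, and such that $\mathbf u_*=\Phi(\mathbf u_L)+\mathbf v$ lies on none of the hyperplanes $\mathbf a_i^T\mathbf u=\theta_i$. Append a zero coordinate to the old vectors. For $j=0,\ldots,b-1$, add three new vectors, with $M$ large:

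| number | vector | threshold |
|---|---|---|
| $3j+1$ | $(\mathbf v,\ M)$ | $3jM^2+t$ |
| $3j+2$ | $(-\mathbf v-\Phi(\mathbf u_*),\ M)$ | $(3j+\frac12)M^2$ |
| $3j+3$ | $(\Phi(\mathbf u_*),\ M)$ | $(3j+\frac32)M^2$ |

Consider a point $(\mathbf u,lM)$, where $l\in\{0,\ldots,3b\}$ and $\mathbf u\in\{\mathbf u_0,\ldots,\mathbf u_L,\mathbf u_*\}$. Its product with every new vector is $lM^2+O(1)$ as $M\to\infty$. For large $M$, the new vectors numbered at most $l$ exceed their thresholds, and those numbered at least $l+2$ fall short. If $l<3b$, vector $l+1$ exceeds its threshold when $3\nmid l$. When $3\mid l$, it does so exactly if $\mathbf v^T\mathbf u>t$.

The first components of each triple sum to zero. For $j<b$, the new map therefore acts by

$$(\mathbf u_k,3jM)\mapsto(\mathbf u_{k+1},3jM)\qquad(k<L),$$

$$(\mathbf u_L,3jM)\mapsto(\mathbf u_*,(3j+1)M)\mapsto(\mathbf u_0,(3j+2)M)\mapsto(\mathbf u_1,(3j+3)M).$$

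The orbit of the origin reaches $(\mathbf u_1,3bM)$ after $1+b(L+2)\ge b^{D+1}$ steps, and we end it there. All comparisons along it are strict, and the last coordinate is largest only at the end. This gives (i) and (ii). Property (iii) holds for large $M$.

For (iv), keep the old $\zeta_i$ and specify the new ones through their partial sums $Z_l$. A step arriving at height $lM$ uses exactly the first $l$ new vectors. If $3\mid l$, its first component passes from some $\mathbf u_k$ to $\mathbf u_{k+1}$ with $k<L$, so $Z_l=(lM)^2$ works. If $3\nmid l$, only one step arrives at this height, and we define $Z_l$ so that (iv) holds for it. ∎

### 4.2 A Ramp

Let $p\ge18$, and let $\mu(\beta)$ be the mean of $0,\ldots,p-1$ with weights $e^{\beta j}$. The derivative $\mu'(\beta)$ is the corresponding variance. For $0\le\beta\le1/p$, every probability is at least $1/(ep)$, so

$$\mu'(\beta)\ge\frac{p^2-1}{12e}\ge\frac{p^2}{36}.$$

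Since $\mu(0)=(p-1)/2$, there is $\beta$ with

$$0<\beta\le\frac{12}{p^2},\qquad\mu(\beta)=\frac p2-\frac16. \tag{13}$$

Put $H=p/2+1/6$ and $\Delta=1/H$. The *ramp* consists of the sites $1+j\Delta$, $j\in Z$, on a line, with weights $e^{\beta j}$. We refer to them by their indices.

By (13), the mean of the sites $j-p,\ldots,j-1$ is $c_j=j\Delta$. In units of $\Delta$, the window radius is $H$, and the sites $j-p-1$, $j-p$ and $j$ are at distances $H+\frac23$, $H-\frac13$ and $H$ from $c_j$. Thus:

**(R1)** The window at $c_j$ contains exactly the sites $j-p,\ldots,j-1$. Site $j$ is the only site on its boundary.

The mean of the sites $j-p,\ldots,j$ is $c_j'=c_j+s\Delta$, where $s/H$ is the share of site $j$ in their weight. Hence $s>H/(p+1)>1/3$. Also $s<1$, because removing site $j-p$ raises the mean to $c_{j+1}$. Thus:

**(R2)** The window at $c_j'$ contains exactly the sites $j-p+1,\ldots,j$, whose mean is $c_{j+1}$. No site is on its boundary.

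The window advances along the ramp whenever the boundary site in (R1) is admitted. We let a counter decide the admission of every $p$-th site.

### 4.3 The Construction

**Proof of Theorem 2** Take $p=\lfloor m/6\rfloor$ and $b=\lfloor m/(18d)\rfloor$. Choose $\eta>0$ small in terms of $p$, apply Lemma 1 with $D=d$, and then choose $\varepsilon>0$ small in terms of all previous choices. Put $V=\sum_{j=-p}^{-1}e^{\beta j}$. *Block 0* consists of:

- ramp site $0$ at $(1+\varepsilon t)\mathbf e$, with weight $1$;
- ramp sites $j=1,\ldots,p-1$ at $(1+j\Delta-\eta)\mathbf e$, with weights $e^{\beta j}$;
- *light sites* $\mathbf z_i=\left(1+\varepsilon\theta_i/\|\mathbf a_i\|\right)\mathbf a_i/\|\mathbf a_i\|$, with weights $\varepsilon V\|\mathbf a_i\|$.

Call a light site *equatorial* if $\mathbf a_i\perp\mathbf e$, and *polar* otherwise. The ramp sites and polar sites form the *core* of the block. Let $\mathbf P$ be the weighted mean of the core. Then

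$$\mathbf P=(p\Delta-\gamma\eta)\mathbf e+O(\varepsilon), \tag{14}$$

where $\gamma\in(0,1)$ is the share of the sites $1,\ldots,p-1$ in the weight of the $p$ ramp sites.

For $\ell\in Z$, block $\ell$ is block 0 translated by $\ell\mathbf P$, with its weights multiplied by $e^{\beta p\ell}$. Its ramp sites are numbered $p\ell,\ldots,p\ell+p-1$. The data is the union of the blocks, with coinciding sites merged.

The last coordinates of block 0 lie in $[0,3]$, and $\mathbf e^T\mathbf P>1.9$. A window therefore meets at most three blocks and contains at most $3(p+3bd)\le m$ sites.

We follow the path from $\mathbf y_1=\mathbf 0$ to $\mathbf P$. Only finitely many blocks come near it. Their ramp sites are within $O(\eta)+O(\varepsilon)$ of the positions in Section 4.2, where the first constant is absolute. All strict relations in (R1) and (R2) thus persist. The polar sites of block $\ell$ are within $\eta+O(\varepsilon)$ of ramp site $p\ell$ and share its strict relations. An equatorial site of block $\ell$ lies outside every window whose center is within $O(\varepsilon)$ of the axis and bounded away from $\ell\mathbf P$.

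*The window waits.* Suppose the center is $\mathbf y=\varepsilon\mathbf u_k+O(\varepsilon^2)$ with $k\le L$. Outside block 0, the window contains exactly the core of block $-1$. This core has mean exactly $\mathbf 0$ and weight $V+O(\varepsilon)$. In block 0,

$$\|\mathbf z_i-\mathbf y\|^2-1=\frac{2\varepsilon(\theta_i-\mathbf a_i^T\mathbf u_k)}{\|\mathbf a_i\|}+O(\varepsilon^2).$$

By (i), the light sites in the window are those with $i\in A(\mathbf u_k)$. By the same computation and (ii), ramp site $0$ is in the window exactly when $k=L$. The other ramp sites of block 0 are outside. For $k<L$, the next center is

$$\frac{\varepsilon V\sum_{i\in A(\mathbf u_k)}\mathbf a_i+O(\varepsilon^2)}{V+O(\varepsilon)}=\varepsilon\mathbf u_{k+1}+O(\varepsilon^2).$$

The path thus follows the counter for $L$ steps. Then site $0$ enters, and the center moves near $c_0'\mathbf e$.

*The window advances.* By (R2), the center next moves near $c_1\mathbf e$. Suppose it has arrived near $c_j\mathbf e$, where $1\le j\le p-1$. Up to $O(\varepsilon)$, it is the mean of the ramp sites $j-p,\ldots,j-1$. Relative to Section 4.2, and again up to $O(\varepsilon)$, these sites are displaced along $\mathbf e$ by $-(1-\gamma)\eta$, $0$ or $-\eta$, according as their index is negative, zero or positive.

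Site $0$ is among them, so their mean displacement exceeds $-\eta$ by a positive amount independent of $\varepsilon$. Site $j$ is displaced by $-\eta$ and hence lies strictly inside the window. The center moves near $c_j'\mathbf e$, and then near $c_{j+1}\mathbf e$.

The window near $c_{p-1}'\mathbf e$ contains exactly the core of block 0. The following center is therefore exactly $\mathbf P$.

*The path repeats.* Translation by $\mathbf P$ only multiplies all weights by $e^{\beta p}$. The path consequently visits $\mathbf P,2\mathbf P,\ldots$, with more than $L\ge b^d$ steps between visits, and

$$F(\ell\mathbf P)=e^{\beta p\ell}F(\mathbf 0).$$

For $\ell=\lfloor p/18\rfloor=\lfloor m/108\rfloor$, (13) bounds this factor by $e^{2/3}<2$. This proves (11).

The statement for $d=1$ and the upper bound in (12) now follow from (5). For the lower bound in (12), place the construction in a subspace of dimension $d'=\min(d,\lfloor m/36\rfloor)$. Then $\nu/72\le d'\le\nu$ and $\lfloor m/(18d')\rfloor\ge\max(2,m/(36\nu))$. Taking logarithms in (11) completes the proof. ∎

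No site lies on the boundary of a visited window. Any finite part of the sequence of contents therefore survives deletion of the distant sites and rational approximation of the weights. Thus (11) also holds for finite data with repeated points.

## 5 Filtering in the Spatial-Range Domain

In the filtering method of [4], a pixel $\mathbf p\in Z^2$ with value $\mathbf v\in R^r$ becomes the site $(\mathbf p/\sigma_s,\mathbf v/\sigma_r)\in R^{r+2}$, with unit weight. The procedure is started from every site. Theorem 1 already bounds the number of steps independently of the image, by $O(\sigma_s^{4r+8}\log\sigma_s)$ for fixed $r$. The lattice structure of the two spatial coordinates halves the coefficient of $r$.

**Theorem 3** *Let $\sigma_s\ge1$ and $\sigma_r>0$. For an image of any size with $r$ real valued channels, the path from every pixel satisfies*

$$T\le164\cdot26^{\,r+2}\,\sigma_s^{2r+9}. \tag{15}$$

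*For every $r\ge3$ and all sufficiently large $\sigma_s$, there is such an image with a pixel for which*

$$T\ge\left\lfloor\frac{\sigma_s^2}{36(r-2)}\right\rfloor^{r-2}. \tag{16}$$

**Proof** A window contains at most $m=9\sigma_s^2$ pixels. Let $s_k$ be the length of the spatial part of $\mathbf y_{k+1}-\mathbf y_k$, and put $W_0=1$. The spatial coordinates of $\sigma_s\mathbf y_k$ are fractions with denominator $W_{k-1}$. Thus either $s_k=0$ or $s_k\ge1/(\sigma_sW_kW_{k-1})$. In both cases, (3) gives

$$F_{k+1}-F_k\ge W_ks_k^2\ge\frac{s_k}{\sigma_sm}.$$

Since $F\le m$, we obtain $\sum_ks_k\le\sigma_sm^2=81\sigma_s^5$.

Cut the path into pieces, starting a new piece whenever the spatial part is more than $1$ away from that of the first point of the current piece. There are at most $82\sigma_s^5$ pieces. The windows of one piece involve at most $(4\sigma_s+1)^2\le25\sigma_s^2$ pixels. By (9), they have at most $2(26\sigma_s^2)^{r+2}$ contents. This proves (15).

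For (16), put $D=r-2$ and $b=\lfloor\sigma_s^2/(36D)\rfloor$. Take the $N=3bD$ vectors of Lemma 1, and put $\kappa=(4N+1)/4$. For large $\sigma_s$, the disk of radius $\sigma_s/2$ contains at least $\sigma_s^2/4\ge3N$ pairs $\{\mathbf p,-\mathbf p\}$ of nonzero pixels. Assign three pairs to each index $i$, with the following normalized values in $R^D\times R\times R$:

| pixels | values |
|---|---|
| $\pm\mathbf p_i$ | $(\varepsilon\kappa\mathbf a_i,\ \frac12+2\kappa\varepsilon^2\zeta_i,\ \pm\omega_i)$ |
| $\pm\mathbf p_i'$ | $(-\varepsilon\kappa\mathbf a_i,\ \frac12,\ \pm\omega_i')$ |
| $\pm\mathbf p_i''$ | $(\varepsilon\kappa\mathbf a_i,\ -\frac12,\ 0)$ |

Here

$$\omega_i^2=\frac34-\frac{\|\mathbf p_i\|^2}{\sigma_s^2}-\varepsilon^2\left(\kappa^2\|\mathbf a_i\|^2+2\kappa\zeta_i-2\kappa\theta_i\right),$$

$$(\omega_i')^2=\frac34-\frac{\|\mathbf p_i'\|^2}{\sigma_s^2}-\varepsilon^2\left(\kappa^2\|\mathbf a_i\|^2+2\kappa\theta_i\right),$$

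and both quantities are positive for small $\varepsilon$. The pixel at the origin has value zero. All other pixels have a normalized value of norm $10$.

Let $\mathbf Y_k$ have spatial part zero and range part $(\varepsilon\mathbf u_k,\varepsilon^2\|\mathbf u_k\|^2,0)$. Its squared distances to the sites of $\pm\mathbf p_i$ and $\pm\mathbf p_i'$ are, respectively,

$$1-2\kappa\varepsilon^2(\mathbf a_i^T\mathbf u_k-\theta_i)+O(\varepsilon^4),\qquad1+2\kappa\varepsilon^2(\mathbf a_i^T\mathbf u_k-\theta_i)+O(\varepsilon^4).$$

For small $\varepsilon$ and all $k\le L$, the window $S(\mathbf Y_k)$ therefore contains the first pair exactly when $i\in A(\mathbf u_k)$, and the second pair exactly when $i\notin A(\mathbf u_k)$. Its remaining sites are all the third pairs and the origin, giving $4N+1=4\kappa$ sites in total.

In their sum, the spatial coordinates and the last channel cancel. In the other channels, index $i$ contributes $4\kappa(\varepsilon\mathbf a_i,\varepsilon^2\zeta_i)$ if $i\in A(\mathbf u_k)$, and zero otherwise. By (iv), the mean is exactly $\mathbf Y_{k+1}$ for $k<L$. Since $\mathbf Y_0$ is the site of the central pixel, its path has $T\ge L\ge b^D$. ∎

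### 5.1 Arithmetic Complexity

The operation count in [4, Section 5.1] contains the mean number of iterations as an empirical factor. Theorem 3 bounds this factor in terms of $\sigma_s$ and $r$ alone. Each iteration costs $O(r\sigma_s^2)$ operations. For fixed $\sigma_s$ and $r$, filtering to exact convergence therefore takes a number of real arithmetic operations linear in the number of pixels, uniformly in the image and in $\sigma_r$.

### 5.2 Discussion

For integer pixel values, (3) and the denominators of the means already give a bound independent of the image size, but that bound deteriorates as the quantization becomes finer. No quantization is assumed in (15). The image behind (16) has finely tuned values, and its behavior is far from the few iterations reported for natural images in [4]. It shows that the worst case exponent of $\sigma_s$ is $2r+O(1)$.

## 6 Conclusions

When windows contain a bounded number of distinct points, the density along a uniform kernel mean shift path grows geometrically until the path stops. Bounds independent of the data size for unit weights, a logarithmic bound on lattices, and termination on infinite data of moderate growth all follow from this property. The worst case doubling time is determined up to a constant factor on the line, and its logarithm is determined up to a constant factor in every dimension. For fixed $d\ge2$, its exact order, between $m^{d+1}$ and $m^{2d}$, remains open.
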